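# One Random Walk Suffices: A Short Proof of Group-Conditional Coverage for Surrogate-Assisted Clustered Conformal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate-assisted group-clustered conformal inference (SAGCCI) calibrates prediction sets by solving an influence function inequality within clusters of protected groups. Its main guarantee, Theorem 4.6 of Gao, Gilbert and Han (2025), bounds each group's loss of coverage by a clustering error, a sampling error and a product of nuisance errors. The estimating function is not monotone in the threshold, and the published proof controls it through four separate remainders and an imported empirical process inequality. We give a short, self-contained proof. The centered estimating function is exactly a constant times the conditional expectation of a simple random walk at a random time, so one use of the reflection principle controls all thresholds. A pointwise identity gives the product bias. The argument recovers the whole bound with explicit constants, and it also covers clusters learned from the calibration data.

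## 1. Introduction

A prediction set that is valid on average may fail for a small protected group, while calibrating that group alone leaves few observations. Gao et al. (2025) address this problem by pooling groups with similar scores and by using surrogate outcomes, which are observed even when the primary outcome is missing. They show that the resulting sets have approximately nominal coverage in each group of a target population, with a doubly robust error.

One step of this result is difficult. The threshold is the first point at which a random function becomes nonnegative, and this function can move both up and down. An early crossing must therefore be excluded over a continuum of thresholds. Doing so by a union bound over a grid would introduce a logarithm of the sample size that the theorem does not have.

**Our contributions** We prove the theorem from two identities.

1. Bias: the estimated influence function equals the coverage error of a target observation plus a single residual term. Taking expectations gives the product bias.
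2. Sampling error: after centering, each summand is a multiple of the conditional mean of a fair sign that is switched on from some threshold onward. The signs are independent of the switching points, so their sum follows a simple random walk.

Beyond elementary conditioning, we use only the inequalities of Jensen, Markov and Cauchy–Schwarz, and the reflection principle, whose one-sentence proof is included. No lemma of the source paper and no concentration or empirical process theorem is assumed.

## 2. Related work in coverage proofs

Gao et al. (2025) adapt the argument of Yang et al. (2024). They split the sampling error into four terms. Three are bounded in expectation by Lemma 8 of Yang et al., a maximal inequality for weighted empirical distribution functions, in two cases after an integral representation. McDiarmid's inequality is then applied to each of the three and Hoeffding's inequality to the fourth, and a union bound combines them.

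For weighted conformal prediction without augmentation, concentration at one population quantile is enough (Pournaderi, 2026, building on Vovk, 2012). That argument needs a monotone estimating function, which the present theorem does not provide. Uniform bounds are also available. Huang et al. (2021) treat weighted and doubly robust distribution function estimators, the latter through step function approximations. Nguyen et al. (2024, Theorem 1) extend the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality to monotone losses. Two applications of their theorem would give our Lemma 4.5 with a better constant, but would move the difficulty into the citation. Their result includes the DKW inequality with its sharp exponent, whose proofs are a subject of their own (Massart, 1990; Reeve, 2024; Le Boudec, 2026).

Our ingredients are classical. Swapping observations with an independent copy goes back to Vapnik and Chervonenkis (1971). Symmetrizing, sorting and bounding partial sums is a standard route to DKW-type bounds, and Huang et al. (2021) is the closest use of it that we know. Our auxiliary uniform variables are a randomized form of the integral representation in the source proof. The product bias is the usual one for augmented inverse weighting (Robins et al., 1994; Yang et al., 2024), and the passage from clusters to groups follows Ding et al. (2023). What we add is a single coupling that handles the centering, the weights and the lack of monotonicity together.

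## 3. Preliminaries

### 3.1. Notations

Let $V=(X,Z,S,Y,D)$ have law $P$. Here $X$ denotes the covariates, $Z\in\{1,\dots,M\}$ the protected group, $S$ the surrogates and $Y$ the primary outcome. The outcome is observed in the source population ($D=1$) and missing in the target population ($D=0$). Every group has positive probability in the target population. Put $W=(X,S)$.

The data are independent draws from $P$, split into a training fold $\mathcal I_1$ and a calibration fold $\mathcal I_2$. We condition on the training fold throughout, so functions fitted on it are fixed. All functions are jointly measurable in their arguments.

A cluster is a nonempty set $A$ of groups. In SAGCCI it is $A=\widehat h^{-1}(k)$ for a clustering map $\widehat h$. Write
$$
P_A=P(\cdot\mid Z\in A),\qquad \mathcal I_A=\{i\in\mathcal I_2:Z_i\in A\},\qquad n_A=|\mathcal I_A|.
$$
Expectation under $P_A$ is $E_A$, and $\|\cdot\|$ is the $L^2(P_A)$ norm. Bounds involving $1/n_A$ are vacuous when $n_A=0$.

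### 3.2. Conformalized prediction

Fix $\alpha\in(0,1)$ and a real-valued non-conformity score $R=R(W,Y)$. A threshold $r$ gives the prediction set $C(W;r)=\{y:R(W,y)\le r\}$. The nuisance functions of the cluster are
$$
e=P_A(D=1\mid X),\qquad m_r=P_A(R\le r\mid X),\qquad \tilde m_r=P_A(R\le r\mid W).
$$
The training fold supplies estimates $\widehat e(X)\in(0,1]$, $\widehat m_r(X)$ and $\widehat{\tilde m}_r(W)$. Set $\widehat\pi=(1-\widehat e)/\widehat e$ and $I_r=\mathbf 1(R\le r)$. The estimated influence function of Gao et al. is
$$
\widehat\psi_r=(1-D)\{\widehat m_r-(1-\alpha)\}+D\widehat\pi(I_r-\widehat m_r)+\{D\widehat\pi-(1-\widehat e)\}(\widehat m_r-\widehat{\tilde m}_r).
$$
Since $1-\widehat e=\widehat\pi\,\widehat e$, collecting terms gives
$$
\widehat\psi_r=D\widehat\pi I_r+(\widehat e-D)H_r-(1-D)(1-\alpha),\qquad H_r=\widehat m_r+\widehat\pi\,\widehat{\tilde m}_r. \tag{1}
$$
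The estimated threshold is
$$
\widehat r_A=\inf\Big\{r\in\mathbb R:\sum_{i\in\mathcal I_A}\widehat\psi_r(V_i)\ge0\Big\},\qquad \inf\emptyset=+\infty. \tag{2}
$$

### 3.3. Group-conditional coverage

Define the target distribution functions
$$
F_z(r)=P(R\le r\mid D=0,Z=z),\qquad F_A(r)=P_A(R\le r\mid D=0),
$$
with values $0$ at $-\infty$ and $1$ at $+\infty$. Given the data, a new target individual from group $z$ satisfies $Y\in C(W;\widehat r_A)$ with probability $F_z(\widehat r_A)$. This is the quantity to be bounded.

## 4. Coverage through a random walk

### 4.1. Assumptions

We use the two assumptions of Gao et al. for the cluster being calibrated.

**Assumption 4.1.** For a constant $c_0\in(0,1/2)$, we have $c_0\le e\le1-c_0$ almost surely under $P_A$.

**Assumption 4.2.** Under $P_A$, (a) $D\perp S\mid X$ and (b) $D\perp Y\mid S,X$.

*Remark 4.3.* Gao et al. omit the cluster from their notation and drop $Z$ from the derivation (their Appendix A.1). We display the conditioning because it is needed. If Assumption 4.2 held only in the pooled population, the conclusion would be false, as Appendix B shows.

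When $Z$ is a component of $X$, the pooled assumptions imply those above for every $A$, with the same nuisance functions. One may then also use pooled norms by dividing the constant $C_1$ below by $P(Z\in A)$, since $\|\cdot\|^2\le\|\cdot\|_{L^2(P)}^2/P(Z\in A)$.

### 4.2. Clustered conformal prediction

As in the source theorem, $\epsilon$ bounds the Kolmogorov–Smirnov distances between the target score distributions in the cluster:
$$
\sup_r|F_z(r)-F_{z'}(r)|\le\epsilon\qquad\text{for all }z,z'\in A. \tag{3}
$$
The function $F_A$ is a weighted average of the $F_{z'}$ over $z'\in A$. Hence
$$
F_z\ge F_A-\epsilon\qquad\text{for every }z\in A. \tag{4}
$$

### 4.3. Bias of the influence function

The first lemma relates the mean of the estimating function to coverage.

**Lemma 4.4.** *Under Assumption 4.2, if the estimates are bounded, then for every $r$,*
$$
E_A\widehat\psi_r=P_A(D=0)\{F_A(r)-(1-\alpha)\}+E_A\Big[(\widehat e-e)\big\{\widehat m_r-m_r+\widehat\pi(\widehat{\tilde m}_r-\tilde m_r)\big\}\Big].
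$$

### 4.4. Sampling error

The second lemma compares a sample mean with its expectation at all thresholds. It requires no continuity in $r$.

**Lemma 4.5.** *Let $V_1,\dots,V_n$ be i.i.d. Let $\phi_r=f_r-g_r$, where $f_r(v)$ and $g_r(v)$ are nondecreasing in $r$ and lie in $[-b,b]$ for some $b>0$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\frac1n\sum_{i=1}^n\phi_r(V_i)\le E\phi_r(V_1)+8b\sqrt{\frac{2\log(2/\delta)}n}\qquad\text{for all }r\in\mathbb R.
$$

### 4.5. Theoretical properties

The regularity conditions are those of the source theorem.

(A1) The estimates satisfy $\widehat\pi\le\pi_0$, $|\widehat m_r|\le m_0$ and $|\widehat{\tilde m}_r|\le\tilde m_0$.

(A2) Both $\widehat m_r$ and $\widehat{\tilde m}_r$ are nondecreasing in $r$.

**Theorem 4.6** (Gao et al., 2025, with explicit constants)**.** *Assume (A1) and (A2), let $\delta\in(0,1)$, and set*
$$
C_0=23/c_0^2,\qquad C_1=3\max(1,\pi_0)/c_0.
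$$

*(a) Let $A$ be a fixed cluster satisfying Assumptions 4.1 and 4.2 and condition (3). With probability at least $1-\delta$, every $z\in A$ satisfies*
$$
\begin{aligned}
F_z(\widehat r_A)\ge{}&1-\alpha-\epsilon-C_0(\pi_0+m_0+\pi_0\tilde m_0)\sqrt{\frac{\log(1/\delta)+1}{n_A}}\\
&-C_1\|\widehat e-e\|\Big\{\sup_r\|\widehat m_r-m_r\|+\sup_r\|\widehat{\tilde m}_r-\tilde m_r\|\Big\}.
\end{aligned}\tag{5}
$$

*(b) If $C_0$ is multiplied by $\sqrt{M+1}$, then with probability at least $1-\delta$, (5) holds for all such clusters simultaneously. It therefore applies to $A=\widehat h^{-1}(k)$ whenever this cluster satisfies the hypotheses, however $\widehat h$ depends on the data.*

The three losses in (5) come from (4), Lemma 4.5 and Lemma 4.4, respectively. Part (a) is the setting of the published proof, which treats the cluster as fixed. Part (b) covers Algorithm 1 of Gao et al. as written, where the clusters are learned on the calibration fold.

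## 5. Discussion

The source proof bounds each component of the influence function twice, first in expectation and then in probability. The representation used here bounds an exponential moment of the whole process directly. It replaces the four remainders, the imported maximal inequality and the inequalities of McDiarmid and Hoeffding by the maximum of one walk with steps $\pm1$.

The proof does not use the efficiency of $\widehat\psi_r$. It needs only the mean of this function and its expression as a difference of bounded monotone functions. Lemma 4.5 therefore applies to other augmented calibration rules of that form. We have not optimized the numerical constants.

## A. Proofs

### A.1. Proof of Lemma 4.4

Since $1+\widehat\pi=1/\widehat e$, we have $D\widehat\pi=(1-D)-(\widehat e-D)(1+\widehat\pi)$. Substituting this into (1) gives the pointwise identity
$$
\widehat\psi_r=(1-D)\{I_r-(1-\alpha)\}+(\widehat e-D)\big\{\widehat m_r-I_r+\widehat\pi(\widehat{\tilde m}_r-I_r)\big\}.
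$$
The first term has mean $P_A(D=0)\{F_A(r)-(1-\alpha)\}$. Assumption 4.2 gives $E_A(D\mid X,S,Y)=e$, so $D$ may be replaced by $e$ in the mean of the second term. As $\widehat e-e$ and $\widehat\pi$ are functions of $X$, conditioning on $X$ then replaces its first $I_r$ by $m_r$, and conditioning on $W$ replaces the other by $\tilde m_r$. ∎

### A.2. Proof of Lemma 4.5

**The coupling.** For each $i$, draw a copy $V_i'$ of $V_i$, a fair sign $\sigma_i$, and $U_i$ uniform on $[-2b,2b]$, all independent of each other and of the data. Let $(T_i,T_i')$ be $(V_i,V_i')$ if $\sigma_i=1$ and $(V_i',V_i)$ if $\sigma_i=-1$. Define
$$
J_i=\{r\in\mathbb R:U_i\le f_r(T_i)+g_r(T_i')\}.
$$
Let $E'$ integrate over the new variables with the data held fixed. For $|u|\le2b$ we have $P(U_i\le u)=\frac12+\frac u{4b}$. Averaging over $U_i$ and $\sigma_i$ therefore gives, for every $r$ and every value of the data,
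$$
8b\,E'\{\sigma_i\mathbf 1(r\in J_i)\}=E'\{f_r(V_i)+g_r(V_i')-f_r(V_i')-g_r(V_i)\}=\phi_r(V_i)-E\phi_r(V_1). \tag{6}
$$

**The walk.** By monotonicity, each $J_i$ is an upper half-line, possibly empty or all of $\mathbb R$. Order the indices from the largest $J_i$ to the smallest: by left endpoint, then closed before open, then by index. Let $L_j$ be the sum of the first $j$ signs in this order, and let $L^*=\max_{0\le j\le n}L_j$.

For every $r$, the indices with $r\in J_i$ form an initial segment of the order, so $\sum_i\sigma_i\mathbf 1(r\in J_i)\le L^*$. Summing (6) yields
$$
\sum_{i=1}^n\{\phi_r(V_i)-E\phi_r(V_1)\}\le8b\,E'L^*\qquad\text{for all }r. \tag{7}
$$
Now consider the joint law of the data and the new variables. Swapping two i.i.d. variables preserves their law, so $(T_i,T_i',U_i)_{i\le n}$ is independent of the signs. These triples determine the order. Hence $(L_j)$ is a simple symmetric random walk.

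**Reflection.** After first reaching an integer $a\ge1$, the walk ends at or above $a$ with probability at least $1/2$, so
$$
P(L^*\ge a)\le2P(L_n\ge a)=P(|L_n|\ge a).
$$
For $\lambda>0$, Jensen's inequality and this comparison give
$$
E\exp(\lambda E'L^*)\le E\exp(\lambda L^*)\le E\exp(\lambda|L_n|)\le2(\cosh\lambda)^n\le2\exp(n\lambda^2/2).
$$
Take $\lambda=\sqrt{2\log(2/\delta)/n}$. By Markov's inequality, $P(E'L^*>n\lambda)\le2\exp(-n\lambda^2/2)=\delta$. Together with (7), this proves the lemma. ∎

### A.3. Proof of Theorem 4.6

Put $B=\pi_0+m_0+\pi_0\tilde m_0$ and $b=\max(B,1)$. By (1),
$$
\widehat\psi_r=\{D\widehat\pi I_r+\widehat eH_r\}-\{DH_r+(1-D)(1-\alpha)\}.
$$
Under (A1) and (A2), both expressions in braces are nondecreasing in $r$ and lie in $[-b,b]$. Given $\mathcal I_A$, the observations in the cluster are i.i.d. from $P_A$. Lemma 4.5 therefore gives an event of probability at least $1-\delta$ on which every $r$ in the set in (2) satisfies
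$$
0\le E_A\widehat\psi_r+\eta,\qquad\eta=8b\sqrt{2\log(2/\delta)/n_A}.
$$
By Lemma 4.4 and the Cauchy–Schwarz inequality,
$$
E_A\widehat\psi_r\le P_A(D=0)\{F_A(r)-(1-\alpha)\}+\Delta,
$$
where
$$
\Delta=\|\widehat e-e\|\Big\{\sup_r\|\widehat m_r-m_r\|+\pi_0\sup_r\|\widehat{\tilde m}_r-\tilde m_r\|\Big\}.
$$
Since $P_A(D=0)\ge c_0$, every such $r$ has $F_A(r)\ge1-\alpha-(\eta+\Delta)/c_0$. This inequality passes to the infimum by right-continuity of $F_A$, and it is trivial when $\widehat r_A=+\infty$. By (4),
$$
F_z(\widehat r_A)\ge1-\alpha-\epsilon-(\eta+\Delta)/c_0\qquad\text{for all }z\in A. \tag{8}
$$

**Constants in part (a).** If $B\ge c_0/2$, then $b\le2B/c_0$. In this case (8) implies (5), because $16\sqrt2<23$ and $\log2<1$.

If $B<c_0/2$, then (5) is vacuous. Indeed, $1-\widehat e\le\widehat\pi<c_0/2$ and $1-e\ge c_0$, so $\|\widehat e-e\|\ge c_0/2$. Also,
$$
\sup_r\|\widehat m_r-m_r\|\ge\sup_rP_A(R\le r)-m_0=1-m_0\ge3/4.
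$$
The last quantity subtracted in (5) is thus at least $9/8$, and the right side is negative.

**Part (b).** Apply part (a) with $2^{-M}\delta$ to each of the fewer than $2^M$ clusters that satisfy the assumptions, using the smallest $\epsilon$ allowed by (3). A union bound and the inequality $\log(2^M/\delta)+1\le(M+1)\{\log(1/\delta)+1\}$ finish the proof. ∎

## B. Additional details on the assumptions

This example supports Remark 4.3 and is not used in the proof. Let $X$ and $S$ be constant, let $R=Y$ be uniform on $(0,1)$, and let $D$ be an independent Bernoulli$(1/2)$ variable. Both assumptions hold in the pooled population. Put $Z=1$ if $D=\mathbf 1(Y\le1/2)$ and $Z=2$ otherwise. Take $A=\{1\}$, so that $\epsilon=0$.

Under both $P$ and $P_A$, we have $e=1/2$ and $m_r=\tilde m_r=r$ for $r\in[0,1]$. Use the true nuisance functions as the estimates. The right side of (5) then tends to $1-\alpha$ as $n_A\to\infty$, for any fixed constants.

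Within the cluster, (1) gives $\widehat\psi_{1/2}=\frac12-(1-D)(1-\alpha)$, which has mean $\alpha/2>0$. By the law of large numbers, $\widehat r_A\le1/2$ with probability tending to one. But every target individual in group 1 has $Y>1/2$, so the coverage on this event is zero. The pooled version of Assumption 4.2 is therefore insufficient.
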